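# Certified Acceleration for Drifting Losses: Tight First-Order Complexity under Time Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study smooth convex losses that change from round to round, when the learner receives one gradient per round and cannot return to an earlier loss. With condition number $\kappa$, acceleration minimizes a fixed loss in $O(\sqrt\kappa\log\frac1\varepsilon)$ rounds. Gradient descent takes $O(\kappa\log\frac1\varepsilon)$ rounds, but tolerates every sequence of losses with a shared minimizer. We determine the complexity between these extremes. If the gradients drift at relative rate $\delta$, the deterministic complexity is
$$\Theta\big(\min\{\kappa,\ \sqrt\kappa+\kappa^{5/4}\sqrt\delta\}\log\tfrac1\varepsilon\big).$$
It is attained by Certified Accelerated Proximal Extragradient (CAPE), which needs no information about the drift and is also optimal under a total variation budget. The lower bound comes from a new family of non-quadratic chain functions. We also obtain tight bounds without strong convexity, and the minimax error for tracking a moving minimizer. All bounds match up to universal constants.

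## 1 Introduction

A learner that runs on a live system rarely sees the same loss twice. In noiseless online regression and in adaptive control, the target parameter stays fixed while the inputs change, and the curvature of the loss changes with them (Gaudio et al. 2021). In time-varying optimization, the target moves as well (Madden, Becker, and Dall'Anese 2021).

For a fixed smooth and strongly convex loss, the theory is complete. Momentum reduces the dependence on the condition number from $\kappa$ to $\sqrt\kappa$, and no first-order method does better (Nemirovski and Yudin 1983; Nesterov 2004).

Time variation affects the two rates differently. A gradient step approaches the minimizer of the current loss, whatever the earlier losses were. An accelerated method combines gradients from about $\sqrt\kappa$ rounds, and its analysis needs them to describe one function. Known accelerated guarantees therefore rely on rare changes, monotone changes, quadratic structure, or renewed access to old losses. To our knowledge, the following question has remained open for general smooth convex losses: *How much acceleration is possible at a given rate of drift, and can one algorithm attain it without knowing that rate?* This paper settles both parts.

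**Contributions.** Write $\Lambda=\log(1/\varepsilon)$.

- We give an algorithm, CAPE, that reaches relative accuracy $\varepsilon$ in $O(\min\{\kappa\Lambda,\ \sqrt\kappa\Lambda+\kappa^{5/6}V^{1/3}\Lambda^{2/3}\})$ rounds. Here $V$ is the total drift of losses that share a minimizer. CAPE knows neither $V$ nor the horizon, and it maintains a valid bound on its own error.
- We prove a matching lower bound for all deterministic algorithms. For drift $\delta$ per round, full acceleration is possible exactly when $\delta=O(\kappa^{-3/2})$. Gradient descent is optimal exactly when $\delta=\Omega(\kappa^{-1/2})$.
- Without strong convexity, we show that reaching excess loss $\varepsilon$ takes $\Theta(\min\{\varepsilon^{-1},\ \varepsilon^{-1/2}+V^{1/3}\varepsilon^{-5/6}\})$ rounds.
- When the minimizer moves by $\sigma$ per round and the gradients by $\zeta\ge\sigma/\kappa$, we show that the minimax tracking error is $\Theta(\min\{\kappa\sigma,\ \kappa^{5/6}\sigma^{2/3}\zeta^{1/3}\})$.

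| Reference | Losses | Drift | Rounds |
|---|---|---|---|
| Gradient descent | General | Any | $O(\kappa\Lambda)$ |
| Nesterov (2004) | General | None | $\Theta(\sqrt\kappa\Lambda)$ |
| Dvinskikh et al. (2026) | Consensus quadratics | $\delta$ per round | From $\sqrt\kappa\Lambda$, for $\delta=O(\kappa^{-3/2})$, to $\kappa\Lambda$ |
| This work | General | $\delta$ per round | $\Theta(\min\{\kappa,\sqrt\kappa+\kappa^{5/4}\sqrt\delta\}\Lambda)$ |
| This work | General | $V$ in total | $\Theta(\min\{\kappa\Lambda,\sqrt\kappa\Lambda+\kappa^{5/6}V^{1/3}\Lambda^{2/3}\})$ |

*Table 1: Strongly convex losses with a fixed minimizer.*

| Reference | Tracking error |
|---|---|
| Madden et al. (2021), gradient descent | $O(\kappa\sigma)$ |
| Madden et al. (2021), lower bound | $\Omega(\sqrt\kappa\sigma)$ |
| This work | $\Theta(\min\{\kappa\sigma,\kappa^{5/6}\sigma^{2/3}\zeta^{1/3}\})$ |

*Table 2: A moving minimizer, with access to the current loss only.*

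## 2 Related Work

### 2.1 Losses with a Fixed Minimizer

Gaudio et al. (2021) designed momentum methods that are stable for time-varying regressors and accelerated for constant ones. Gibson et al. (2024) studied the stability of such methods for time-varying costs.

Changing losses with a shared minimizer also arise in optimization over changing networks. Rogozin et al. (2019) showed that Nesterov's method tolerates changes in a small fraction of the rounds. Metelev et al. (2023) analyzed it for pointwise non-increasing losses. Kovalev et al. (2021) ruled out accelerated consensus under arbitrary changes, using graphs that shift as information spreads. The closest work is that of Dvinskikh et al. (2026). Their consensus bounds interpolate between the two classical rates and already give the threshold $\kappa^{-3/2}$ as a sufficient condition for full acceleration.

### 2.2 Losses with a Moving Minimizer

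Madden et al. (2021) proved the first two bounds in Table 2. They also attained $O(\sqrt\kappa\sigma)$ with a method that keeps querying an old loss. Without strong convexity, Kamijima, Marumo, and Takeda (2026) used acceleration to lower the asymptotic error caused by temporal variability.

**Comparisons.** Three differences from these works matter.

- Our losses need not be quadratic, and they may change in every round and in any direction. At $\delta=1/\kappa$, for example, the complexity is $\Theta(\kappa^{3/4}\Lambda)$.
- Our lower bounds count gradient queries of a single learner. No communication constraint is involved.
- Access to old losses is essential for the $O(\sqrt\kappa\sigma)$ tracking bound. Without it, gradient descent is optimal once $\zeta\ge\sigma/\sqrt\kappa$.

## 3 First-Order Optimization of Drifting Losses

Losses $f_1,f_2,\ldots:\mathbb R^d\to\mathbb R$ are fixed in advance. In round $t$, the learner picks $x_t$ and observes $f_t(x_t)$ and $\nabla f_t(x_t)$. It never has access to $f_t$ again. Norms are Euclidean, $B(x,r)$ is a closed ball, and $\Pi_C$ is the projection onto $C$.

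### 3.1 Assumptions

We scale the smoothness constant to one.

**Assumption 1.** *Each $f_t$ is convex, has a $1$-Lipschitz gradient, and has a minimizer $x_t^\star$.*

**Assumption 2.** *Each $f_t$ is $\frac1\kappa$-strongly convex, with $\kappa\ge1$ known.*

**Assumption 3.** *The losses share a minimizer $x^\star$, and $\|x^\star\|\le R$ with $R$ known.*

Corollary 2 drops Assumption 2, and Theorem 3 drops Assumption 3.

### 3.2 Performance Metrics

Each metric refers to the best deterministic algorithm, in the worst case over a class of sequences and over the dimension.

- $T_{\rm dist}(\varepsilon)$ is the number of rounds needed to output $\hat x$ with $\|\hat x-x^\star\|\le\varepsilon R$.
- $T_{\rm loss}(\varepsilon)$ is the number of rounds $T$ needed to ensure $\min_{t\le T}[f_t(x_t)-f_t(x^\star)]\le\varepsilon R^2$.
- ERR is the tracking error $\sup_t\|x_t-x_t^\star\|$, given that $x_1^\star=0$.

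### 3.3 Variation Measures

Under Assumption 3 all gradients vanish at $x^\star$, so we measure drift relative to the distance from it:
$$\delta_t=\sup_{x\ne x^\star}\frac{\|\nabla f_t(x)-\nabla f_{t-1}(x)\|}{\|x-x^\star\|},\qquad V_T=\sum_{t=2}^T\delta_t. \tag{1}$$
For quadratics, $\delta_t$ is the operator norm of the change in the Hessian. For a moving minimizer we use the absolute bounds
$$\|x_t^\star-x_{t-1}^\star\|\le\sigma,\qquad \sup_x\|\nabla f_t(x)-\nabla f_{t-1}(x)\|\le\zeta. \tag{2}$$
Strong convexity limits the speed of the minimizer to $\kappa\zeta$, so we may assume $\sigma\le\kappa\zeta$.

## 4 Certified Accelerated Proximal Extragradient (CAPE)

CAPE keeps a center $\bar x$, a radius $r$, and a level $m\in\{0,\ldots,M\}$, where $M=\lfloor\log_4\kappa\rfloor$. Put $\lambda_j=4^j$, so that $\lambda_m\le\kappa$. Rounds are grouped into blocks, and the level sets the length of the next block.

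### 4.1 Certified Radius

The last round $t$ of a block queries a point $y$ and proposes the new center
$$x^+=\bar x-\lambda_m\nabla f_t(y).$$
At level $0$, the block consists of this round alone, with $y=\bar x$, and is always *accepted*. At higher levels, it is accepted if
$$\|x^+-y\|^2\le\frac12\|y-\bar x\|^2+\frac{\lambda_m}{5\kappa}r^2. \tag{3}$$
This is the hybrid proximal extragradient step of Solodov and Svaiter (1999), with extra slack tied to the radius. Shrinking balls around the minimizer also appear in Bubeck, Lee, and Singh (2015).

**Lemma 1.** *Under Assumption 1, consider an accepted block that ends in round $t$. Suppose that $\|\bar x-x_t^\star\|\le r$ and*
$$\langle\nabla f_t(y),y-x_t^\star\rangle\ge\|y-x_t^\star\|^2/\kappa. \tag{4}$$
*Then $\|x^+-x_t^\star\|^2\le(1-\frac{\lambda_m}{5\kappa})r^2$.*

Assumption 2 implies (4). The lemma involves only the last loss of the block, so it holds under any drift.

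### 4.2 Proximal Block

To find a point that passes (3), we use recursive regularization (Allen-Zhu 2018; Lan, Ouyang, and Zhang 2023). Let $\mathcal B=B(\bar x,2r)$ and $c_m=\bar x$. The block runs stages $j=m,m-1,\ldots,1$. Stage $j$ uses the regularizer
$$h_j(x)=\sum_{i=j}^m\frac{\|x-c_i\|^2}{2\lambda_i}.$$
It starts from $y_0=v_0=c_j$ and takes $256\cdot2^j$ accelerated steps, one per round. With $A_i=i^2/16$, $a_i=A_i-A_{i-1}$ and $\tau_i=a_i/A_i$, step $i$ is
$$w_i=(1-\tau_i)y_{i-1}+\tau_iv_{i-1},\quad v_i=\Pi_{\mathcal B}(v_{i-1}-a_ig_i),\quad y_i=(1-\tau_i)y_{i-1}+\tau_iv_i. \tag{5}$$
Here $g_i=\nabla f_t(w_i)+\nabla h_j(w_i)$, where $t$ is the current round. The last $y_i$ becomes $c_{j-1}$. After stage $1$, the block queries $y=c_0$.

A block at level $m$ takes at most $512\cdot2^m$ rounds, and all its queries lie in $\mathcal B$.

**Lemma 2.** *Under Assumption 1, consider a block at level $m\ge1$ whose first loss has a minimizer in $B(\bar x,r)$. Let $e$ be the sum of $\sup_{x\in\mathcal B}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|$ over all rounds of the block except the first. The block is accepted whenever*
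$$e\le\frac{2^{-13}\,r}{2^m\sqrt\kappa}.$$

### 4.3 Algorithm Intuition

A block of about $k$ rounds approximates a proximal step of size $k^2$. This step reduces the squared radius by about $k^2r^2/\kappa$. Meanwhile the gradients drift by $k\delta r$, which displaces the proximal point by $k^3\delta r$.

Adding this displacement to the distance from $x^\star$ would require $k\lesssim1/(\delta\kappa)$. The extragradient step pays only its square. It therefore needs only $(k^3\delta)^2\lesssim k^2/\kappa$, which allows $k\approx\delta^{-1/2}\kappa^{-1/4}$. Halving the radius then takes $\kappa/k\approx\kappa^{5/4}\sqrt\delta$ rounds.

### 4.4 The CAPE Algorithm

**Algorithm 1 (CAPE).** Set $\bar x=0$, $r=R$ and $m=0$. Repeat:

1. Run a block at level $m$.
2. If it is accepted, set $\bar x\leftarrow x^+$, $\ r\leftarrow r\sqrt{1-\lambda_m/(5\kappa)}$, and then $m\leftarrow\min\{m+1,M\}$.
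3. Otherwise, set $m\leftarrow m-1$.

At any time, the output is the current center.

The level is adjusted as in a trust-region method. Its floor preserves the rate of gradient descent, and its cap keeps Lemma 1 valid. A penalty that reacts to observed violations and stays between two bounds is also used by Wang, Yan, and Liu (2025) for constrained online learning.

## 5 Performance Bounds of CAPE

### 5.1 Bounding the Number of Rounds

By Lemma 2, each rejected block uses up part of the total drift. The proof of the next theorem pairs each such block with an accepted block of comparable length.

**Theorem 1.** *Under Assumptions 1–3, CAPE always satisfies $\|\bar x-x^\star\|\le r$. For $\varepsilon\in(0,\frac12]$, if $r>\varepsilon R$ after $T$ rounds, then*
$$T=O\Big(\min\big\{\kappa\Lambda,\ \sqrt\kappa\,\Lambda+\kappa^{5/6}V_T^{1/3}\Lambda^{2/3}\big\}\Big).$$

### 5.2 Lower Bound

As in the classical construction (Nesterov 2004), our hard losses reveal one coordinate per query. We add a penalty that travels with the revealed coordinates. It improves the conditioning of the chain without disclosing the remaining ones.

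Fix integers $\ell\ge1$ and $N\ge16\ell$, and a horizon $T$. Put $D=T+3\ell+N$ and $q=1-1/N$. In $\mathbb R^D$, let $E_n$ be the span of the first $n$ coordinate vectors, and define
$$u_j=q^j,\qquad \theta^{n}_j=q^j\min\Big\{1,\frac{(j-n)_+}{\ell}\Big\},\qquad Q(x)=\frac12\sum_{j<D}(x_{j+1}-qx_j)^2.$$
Note that $Q(su-x)=Q(x)$ for every scalar $s$. With coordinatewise inequalities, set
$$P_n=\{z:\theta^{n}\le z\le\theta^{n-\ell}\},\qquad K_n=\bigcup_{s\in[0,1]}sP_n,\qquad C_n=u-K_n.$$
Thus $K_n$ is the convex hull of the origin and a box. Finally, let
$$\Phi_n(x)=Q(x)+\frac{1}{2\ell^2}\operatorname{dist}(x,C_n)^2.$$

**Lemma 3.** *For $2\ell\le n\le T+2\ell$:*

*(a) $\Phi_n$ is $5$-smooth, $\frac1{20N\ell}$-strongly convex, and minimized at $u$.*

*(b) If $x\in E_n$, then $\Pi_{C_n}x\in E_n$ and $\nabla\Phi_n(x)\in E_{n+1}$.*

*(c) $\|\Pi_{C_{n+1}}x-\Pi_{C_n}x\|\le84\|x-u\|/\sqrt{N\ell}$ for all $x$.*

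The box gives (b). Joining it to the origin makes the drift vanish near the minimizer, as (c) requires.

**Theorem 2.** *Let $\kappa\ge2500$, and let $1\le\ell\le\sqrt\kappa/50$ be an integer. For every deterministic algorithm and every $T$, there is a sequence satisfying Assumptions 1–3 with $\delta_t\le160/(\ell^2\sqrt\kappa)$ on which all $T$ queries and the output have distance at least*
$$\tfrac34R\exp(-252\,\ell T/\kappa)$$
*from $x^\star$. There is also a constant sequence on which these distances are at least $\frac34R\exp(-6T/\sqrt\kappa)$.*

The last statement is classical and is included for use in the corollaries.

### 5.3 Moving Minimizer Case

**Theorem 3.** *Let $\kappa\ge2500$ and $0<\sigma\le\kappa\zeta$. Under Assumptions 1–2 and (2),*
$$\mathrm{ERR}=\Theta\big(\min\{\kappa\sigma,\ \kappa^{5/6}\sigma^{2/3}\zeta^{1/3}\}\big).$$

The upper bound uses the blocks of CAPE with a fixed level and radius, chosen from $\sigma$ and $\zeta$.

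### 5.4 Complexity Bounds

Theorems 1 and 2 give the following matching bounds.

**Corollary 1 (Strongly Convex Loss).** *Let $\kappa\ge2500$ and $\varepsilon\in(0,\frac12]$. Under Assumptions 1–3,*
$$T_{\rm dist}(\varepsilon)=\begin{cases}\Theta\big(\min\{\kappa\Lambda,\ \sqrt\kappa\Lambda+\kappa^{5/6}V^{1/3}\Lambda^{2/3}\}\big)&\text{on the class }V_T\le V,\\[2pt] \Theta\big(\min\{\kappa,\ \sqrt\kappa+\kappa^{5/4}\sqrt\delta\}\,\Lambda\big)&\text{on the class }\max_t\delta_t\le\delta.\end{cases}$$

**Corollary 2 (Convex Loss).** *Let $0<\varepsilon\le1/20000$. Under Assumptions 1 and 3, on the class $V_T\le V$,*
$$T_{\rm loss}(\varepsilon)=\Theta\big(\min\{\varepsilon^{-1},\ \varepsilon^{-1/2}+V^{1/3}\varepsilon^{-5/6}\}\big).$$

**Remark.** The algorithms in both corollaries use neither $V$ nor $\delta$. The lower bounds hold even for algorithms that know them.

## 6 Conclusions

We determined, up to universal constants, how the first-order complexity of smooth convex optimization depends on the drift of the losses. Acceleration weakens gradually between $\delta=\kappa^{-3/2}$ and $\delta=\kappa^{-1/2}$, and CAPE is optimal at every drift rate without tuning. The same tools settle the convex case and the tracking error. The lower bounds concern deterministic algorithms in high dimension and use non-quadratic losses. We do not claim that they extend to randomized algorithms or to the subclass of quadratics.

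# Appendix

## A Auxiliary Lemmas

**Lemma 4.** *Let $C$ be compact and convex, and let $p$ minimize a differentiable convex function $\phi$ over $C$.*

*(a) If $\tilde p$ minimizes a differentiable $\alpha$-strongly convex function $\tilde\phi$ over $C$, then $\|p-\tilde p\|\le\|\nabla\phi(p)-\nabla\tilde\phi(p)\|/\alpha$.*

*(b) If $\tilde p$ minimizes $\phi+\alpha\|\cdot-c\|^2$ over $C$ with $\alpha>0$, then $\|\tilde p-c\|\le\|p-c\|$.*

*(c) If $C\subseteq B(0,\rho)$ and $s,s'\ge0$, then $\|\Pi_{sC}x-\Pi_{s'C}x\|\le|s-s'|\rho$.*

*Proof.* (a) Strong convexity and the two optimality conditions give
$$\alpha\|p-\tilde p\|^2\le\langle\nabla\tilde\phi(p)-\nabla\tilde\phi(\tilde p),p-\tilde p\rangle\le\langle\nabla\tilde\phi(p)-\nabla\phi(p),p-\tilde p\rangle.$$

(b) Compare the regularized objective at $\tilde p$ and $p$, and use $\phi(p)\le\phi(\tilde p)$.

(c) The claim is immediate if $ss'=0$. Otherwise, write the projections as $sc$ and $s'c'$ with $c,c'\in C$, and let $w=sc-s'c'$. Adding $\langle x-sc,c'-c\rangle\le0$ and $\langle x-s'c',c-c'\rangle\le0$ gives $\langle w,c-c'\rangle\le0$. Hence
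$$\|w\|^2=s\langle w,c-c'\rangle+(s-s')\langle w,c'\rangle\le|s-s'|\rho\|w\|.\qquad\blacksquare$$

The next lemma is a standard estimate for the accelerated scheme of Auslender and Teboulle (2006), with errors treated as in Schmidt, Le Roux, and Bach (2011).

**Lemma 5.** *Let $\phi$ be $4$-smooth and $\frac1{\lambda_j}$-strongly convex, with minimizer $p$ over $\mathcal B$. Run (5) from $c\in\mathcal B$ for $n=256\cdot2^j$ steps, with $\|g_i-\nabla\phi(w_i)\|\le e$. Then*
$$\|y_n-p\|\le\|c-p\|/64+128\lambda_je.$$

*Proof.* We have $y_i-w_i=\tau_i(v_i-v_{i-1})$ and $4a_i^2\le A_i$. Smoothness and convexity at $w_i$ give
$$A_i\phi(y_i)\le A_{i-1}\phi(y_{i-1})+a_i\phi(p)+a_i\langle\nabla\phi(w_i),v_i-p\rangle+\tfrac12\|v_i-v_{i-1}\|^2.$$
The projection step gives
$$2a_i\langle g_i,v_i-p\rangle\le\|v_{i-1}-p\|^2-\|v_i-p\|^2-\|v_i-v_{i-1}\|^2.$$
Define $\Psi_i\ge0$ by $\Psi_i^2=2A_i(\phi(y_i)-\phi(p))+\|v_i-p\|^2$. The two inequalities yield $\Psi_i^2\le\Psi_{i-1}^2+2a_ie\Psi_i$, so $\Psi_i\le\Psi_{i-1}+2a_ie$. Therefore $\Psi_n\le\|c-p\|+2A_ne$. Since $A_n=64^2\lambda_j$, strong convexity gives $\Psi_n\ge64\|y_n-p\|$. $\blacksquare$

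We also need the usual resisting oracle (Nemirovski and Yudin 1983; Carmon et al. 2020). Use the notation of Section 5.2, and put $n_t=t-1+2\ell$.

**Lemma 6.** *Let $\phi_1,\ldots,\phi_T:\mathbb R^D\to\mathbb R$ satisfy $\nabla\phi_t(E_{n_t})\subseteq E_{n_t+1}$. For every deterministic algorithm there is a matrix $U\in\mathbb R^{(D+T+1)\times D}$ with orthonormal columns and the following property. On the losses*
$$f_t(x)=\phi_t(U^\top x)+\tfrac12\|x-UU^\top x\|^2,$$
*all queries and the output have distance at least $\frac34e^{-2T/N}\|u\|$ from $Uu$.*

*Proof.* Choose the first $2\ell$ orthonormal columns arbitrarily. Once $x_t$ is known, choose column $n_t+1$ orthogonal to the earlier columns and to $x_1,\ldots,x_t$. At the end, choose the remaining columns orthogonal to all queries and the output as well.

Then $U^\top x_t\in E_{n_t}$. By hypothesis, the value and gradient in round $t$ depend only on the columns already chosen, so the construction is consistent.

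If $x$ is a query or the output, then $U^\top x\in E_{T+2\ell}$. Since $D-T-2\ell\ge N$,
$$\|x-Uu\|^2\ge\sum_{j=T+2\ell+1}^Dq^{2j}\ge q^{2T+4\ell}(1-e^{-2})\|u\|^2.$$
Now use $q^{2\ell}\ge7/8$ and $q\ge e^{-2/N}$. $\blacksquare$

This embedding preserves $1$-smoothness, $\frac1\kappa$-strong convexity, and upper bounds on the quantities in (1) and (2). The rescaling $f_t\mapsto\beta^2f_t(\cdot/\beta)$ preserves the first two properties and (1). It multiplies distances, $\sigma$ and $\zeta$ by $\beta$.

## B Proof of Lemma 1

Write $g=\nabla f_t(y)$, $x^\star=x_t^\star$ and $\alpha=\lambda_m/\kappa\le1$.

At level $0$, co-coercivity gives $\|g\|^2\le\langle g,\bar x-x^\star\rangle$. Together with (4), this gives $\|x^+-x^\star\|^2\le(1-1/\kappa)r^2$.

At higher levels, expanding the squares and applying (3) and (4) gives
$$\begin{aligned}\|x^+-x^\star\|^2&=\|\bar x-x^\star\|^2-2\lambda_m\langle g,y-x^\star\rangle-\|y-\bar x\|^2+\|x^+-y\|^2\\&\le\|\bar x-x^\star\|^2-\Big(2\alpha\|y-x^\star\|^2+\tfrac12\|y-\bar x\|^2\Big)+\frac{\alpha r^2}5.\end{aligned}$$
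By the triangle and Cauchy–Schwarz inequalities, the term in parentheses is at least
$$\frac{\|\bar x-x^\star\|^2}{\frac1{2\alpha}+2}\ge\frac{2\alpha}5\|\bar x-x^\star\|^2.$$
Hence $\|x^+-x^\star\|^2\le(1-\frac{2\alpha}5)r^2+\frac\alpha5r^2$. $\blacksquare$

## C Proof of Lemma 2

Write $\lambda=\lambda_m$. Let $t_j$ be the first round of stage $j$, and let $t_0$ be the last round of the block. Let $e_j$ be the contribution to $e$ of the rounds $t_j<t\le t_{j-1}$, so that $e=\sum_je_j$.

Let $p_j$ and $p_j'$ minimize $f_{t_j}+h_j$ and $f_{t_{j-1}}+h_j$ over $\mathcal B$, respectively. Both functions are $\frac43$-smooth and $\frac1{\lambda_j}$-strongly convex.

**Error of each stage.** Define
$$b_m=\|\bar x-p_m\|,\qquad b_{j-1}=b_j/64+129\lambda_je_j.$$
Lemma 4(b) gives $b_m\le r$. We claim that for $1\le j\le m$,
$$\|c_j-p_j\|\le b_j,\qquad\|c_{j-1}-p_j\|\le b_{j-1},\qquad\|c_{j-1}-p_j'\|\le b_{j-1}. \tag{6}$$
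The first inequality holds for $j=m$. Given the first inequality at $j$, Lemma 5 with $\phi=f_{t_j}+h_j$ gives $\|c_{j-1}-p_j\|\le b_j/64+128\lambda_je_j$. Lemma 4(a) gives $\|p_j-p_j'\|\le\lambda_je_j$. These imply the other two inequalities at $j$. If $j\ge2$, Lemma 4(b) gives $\|c_{j-1}-p_{j-1}\|\le\|c_{j-1}-p_j'\|$, which continues the induction.

Put $S=\sum_{j=0}^{m-1}b_j/\lambda_j$ and $\eta=551\lambda e$. Summing the recursion gives $S\le(S+b_m/\lambda)/16+516e$. With the hypothesis on $e$, we obtain
$$\lambda S\le\frac{b_m}{15}+\eta,\qquad\eta\le\frac r{13}\sqrt{\lambda/\kappa}\le\frac r{13}. \tag{7}$$

**Location of the last query.** By (6), $\|c_j-c_{j-1}\|\le b_j+b_{j-1}$. Hence $\|y-c_i\|\le2\sum_{j\le i}b_j$. The same triangle inequalities show that both $y$ and $p_1'$ lie within
$$2\sum_{j<m}b_j\le\lambda S/2$$
of $p_m$. By (7), $\|p_1'-\bar x\|\le b_m+\lambda S/2<2r$. Thus $p_1'$ is interior to $\mathcal B$, and the gradient of $f_{t_0}+h_1$ vanishes there.

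**The test.** Smoothness and (6) now give $\|\nabla f_{t_0}(y)+\nabla h_1(y)\|\le\frac43b_0$. Therefore
$$\frac{\|x^+-y\|}{\lambda}=\Big\|\nabla f_{t_0}(y)+\frac{y-\bar x}\lambda\Big\|\le\frac43b_0+\sum_{i=1}^{m-1}\frac2{\lambda_i}\sum_{j=0}^ib_j\le3S.$$
The inequality $b_m\le\|y-\bar x\|+\lambda S/2$ and (7) give $b_m\le\frac{30}{29}\|y-\bar x\|+\frac{15}{29}\eta$. Consequently,
$$\|x^+-y\|\le b_m/5+3\eta\le\tfrac12\|y-\bar x\|+4\eta.$$
Squaring gives $\|x^+-y\|^2\le\frac12\|y-\bar x\|^2+32\eta^2$. By (7), this implies (3). $\blacksquare$

## D Proof of Theorem 1

The bound $\|\bar x-x^\star\|\le r$ follows from Lemma 1 by induction.

Consider the blocks completed in the first $T$ rounds. Let $H$ be the sum of $4^m$ over the accepted blocks, and let $W$ be the sum of $2^m$ over the rejected blocks. Since $r^2\le R^2e^{-H/(5\kappa)}$, the condition $r>\varepsilon R$ gives
$$H\le10\kappa\Lambda. \tag{8}$$

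Pair each rejected block at level $m$ with the latest earlier block that raised the level from $m-1$ to $m$. These partners are distinct and accepted, so $\sum_{\rm rejected}4^m\le4H$.

Every point of $\mathcal B$ is within $3r$ of $x^\star$. By Lemma 2, the values $\delta_t$ in a rejected block sum to more than $2^{-15}/(2^m\sqrt\kappa)$. Blocks are disjoint, so $\sum_{\rm rejected}2^{-m}\le2^{15}\sqrt\kappa V_T$. Hölder's inequality gives
$$W\le(4H)^{2/3}\big(2^{15}\sqrt\kappa V_T\big)^{1/3}. \tag{9}$$

Let $m'$ be the current level. The blocks outside the pairs are of three kinds:

- accepted blocks at level $M$;
- one accepted block at each level below $m'$;
- possibly one unfinished block, at level $m'\ge1$.

Since $\sqrt\kappa/2<2^M\le\sqrt\kappa$,
$$T\le512\Big(\tfrac32W+\frac{2H}{\sqrt\kappa}+2\sqrt\kappa\Big).$$
With (8) and (9), this proves the second bound in the minimum.

For the first bound, note that each rejected or unfinished block has a distinct accepted block one level below it. Thus $T\le512\cdot3H=O(\kappa\Lambda)$. $\blacksquare$

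## E Proof of Lemma 3

Put $z=u-x$. Then $\Phi_n(x)=Q(z)+\operatorname{dist}(z,K_n)^2/(2\ell^2)$ and $\Pi_{C_n}x=u-\Pi_{K_n}z$. Write $a=\theta^n$ and $b=\theta^{n-\ell}$. For $s\in[0,1]$,
$$\begin{aligned}\Pi_{sP_n}z&=z+(sa-z)_+-(z-sb)_+,\\ \psi(s):=\tfrac12\operatorname{dist}(z,sP_n)^2&=\tfrac12\|(sa-z)_+\|^2+\tfrac12\|(z-sb)_+\|^2.\end{aligned} \tag{10}$$

**(a)** The function $Q$ is $4$-smooth, and half the squared distance to a convex set is $1$-smooth. Also, $\Phi_n\ge0=\Phi_n(u)$. It remains to prove strong convexity.

Let $I=\{j\le n-\ell\}$ and $J=\{j\ge n+\ell\}$. We have $a=b=0$ on $I$ and $a=b=u$ on $J$. Decompose $z_J=\gamma u_J+z^\perp$ with $z^\perp\perp u_J$. Then
$$\operatorname{dist}(z,K_n)^2=\|z_I\|^2+\|z^\perp\|^2+\min_{s\in[0,1]}\Big\{(\gamma-s)^2\|u_J\|^2+\sum_{j\notin I\cup J}\big[(sa_j-z_j)_+^2+(z_j-sb_j)_+^2\big]\Big\}.$$
The expression in braces is jointly convex in $(z,s)$, so its minimum is convex in $z$. It therefore suffices to show that the quadratic form
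$$\mathcal E=2Q(z)+\ell^{-2}\big(\|z_I\|^2+\|z^\perp\|^2\big)$$
satisfies $\|z\|^2\le20N\ell\,\mathcal E$.

Among the last $\ell$ indices of $I$, some $i$ has $z_i^2\le\ell\mathcal E$. For $i<j<n+2\ell$, we have $j-i<4\ell$, and so
$$|z_j|\le|z_i|+\sum_{k=i}^{j-1}|z_{k+1}-qz_k|\le3\sqrt{\ell\mathcal E}.$$
Among the first $\ell$ indices of $J$, some $j$ has $(z_j^\perp)^2\le\ell\mathcal E$. For this index, $|\gamma|q^j\le4\sqrt{\ell\mathcal E}$. Since $q^\ell\ge\frac{15}{16}$, we also have $\|u_J\|^2\le Nq^{2(n+\ell)}\le(\frac{16}{15})^2Nq^{2j}$.

Fewer than $2\ell$ indices lie outside $I\cup J$. Using $N\ge16\ell$, we conclude that
$$\|z\|^2\le\ell^2\mathcal E+18\ell^2\mathcal E+16\big(\tfrac{16}{15}\big)^2N\ell\mathcal E\le20N\ell\mathcal E.$$

**(b)** Let $x\in E_n$ and $p=\Pi_{P_n}z$. For $j>n$, we have $z_j=u_j=b_j$, so $p_j=z_j$. For $j\le n$, we have $a_j=0$, so $(z_j-p_j)p_j\ge0$. Thus $\langle z-p,p\rangle\ge0$. For any $v\in P_n$ and $s\in[0,1]$,
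$$\langle z-p,sv-p\rangle=s\langle z-p,v-p\rangle-(1-s)\langle z-p,p\rangle\le0.$$
Hence $p=\Pi_{K_n}z$, and $\Pi_{C_n}x=u-p\in E_n$. The Hessian of $Q$ is tridiagonal, so
$$\nabla\Phi_n(x)=\nabla Q(x)+\ell^{-2}(x-\Pi_{C_n}x)\in E_{n+1}.$$

**(c)** Let $\tilde a,\tilde b,\tilde\psi$ be the objects corresponding to $n+1$. Put $G=q^{n-\ell}\sqrt N$ and $\nu=1/\sqrt{N\ell}$.

The vectors $a,b,\tilde a,\tilde b$ have norm at most $G$. Each of $a-\tilde a$ and $b-\tilde b$ has $\ell$ nonzero coordinates, of size at most $q^{n-\ell}/\ell$. Both differences therefore have norm at most $\nu G$.

All four vectors agree with $u$ on the indices $j>n+\ell$. There are at least $N$ such indices, so
$$\sum_{j>n+\ell}u_j^2\ge q^{2(n+\ell+1)}(1-e^{-2})\frac N2\ge\Big(\frac{13}{16}\Big)^2\frac{1-e^{-2}}2G^2\ge\frac{G^2}4.$$
It follows that $\psi$ and $\tilde\psi$ are $\frac{G^2}4$-strongly convex. Let $s$ and $\tilde s$ be their minimizers on $[0,1]$. Since $0\in K_n$ and $\Pi_{K_n}z\in sP_n$,
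$$sG/2\le\|\Pi_{K_n}z\|\le\|z\|.$$
By (10), $\psi'(s)=\langle a,(sa-z)_+\rangle-\langle b,(z-sb)_+\rangle$. Therefore
$$|\psi'(s)-\tilde\psi'(s)|\le2\big[\nu G(sG+\|z\|)+s\nu G^2\big]\le10\nu G\|z\|.$$
Lemma 4(a) gives $|s-\tilde s|G\le40\nu\|z\|$. Using (10) again,
$$\|\Pi_{K_n}z-\Pi_{K_{n+1}}z\|\le\|sa-\tilde s\tilde a\|+\|sb-\tilde s\tilde b\|\le2\big(s\nu G+|s-\tilde s|G\big)\le84\nu\|z\|.\qquad\blacksquare$$

## F Proof of Theorem 2

Take $N=\lfloor\kappa/(120\ell)\rfloor$. Since $\kappa\ge2500\ell^2$, we have $N\ge20\ell$ and $\kappa/126\le N\ell\le\kappa/120$.

Set $\phi_t=\Phi_{n_t}/6$. By Lemma 3(a), these losses are $1$-smooth and $\frac1\kappa$-strongly convex, with common minimizer $u$. By Lemma 3(c),
$$\delta_t\le\frac{14}{\ell^2\sqrt{N\ell}}\le\frac{160}{\ell^2\sqrt\kappa}.$$
Lemma 3(b) lets us apply Lemma 6. Rescaling so that $\|x^\star\|=R$ and using $2/N\le252\ell/\kappa$ proves the first claim.

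For the second claim, take $\ell=1$ and $N=\lfloor\sqrt{\kappa/6}\rfloor\ge20$. Let $Z$ be the shift $(Zx)_j=x_{j-1}$, with $x_0=0$, and use in every round
$$\phi(x)=\tfrac1{12}\|(\mathrm{Id}-qZ)(x-u)\|^2.$$
The singular values of $\mathrm{Id}-qZ$ lie in $[1/N,2]$, so $\phi$ is $1$-smooth and $\frac1\kappa$-strongly convex. Since $(\mathrm{Id}-qZ)u\in E_1$, Lemma 6 applies. Finally, $2/N\le6/\sqrt\kappa$. $\blacksquare$

## G Proof of Theorem 3

Put $k=(\sqrt\kappa\sigma/\zeta)^{1/3}\le\sqrt\kappa$. The claimed error equals $\kappa\sigma/\max\{1,k\}$.

**Upper bound.** Fix $m=\lfloor\log_2\max\{1,k\}\rfloor\le M$ and $r=2^{22}\kappa\sigma/2^m$. Starting from $\bar x=0$, run blocks with this level and radius, and set $\bar x\leftarrow x^+$ after each one.

We show by induction that all minimizers of a block lie in $B(\bar x,r)$. This holds for the first block because $512\cdot2^m\sigma\le r$.

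Suppose it holds for some block. If $m\ge1$, then $8^m\zeta\le\sqrt\kappa\sigma$, and so
$$e\le512\cdot2^m\zeta\le\frac{2^{-13}r}{2^m\sqrt\kappa}.$$
The block is therefore accepted by Lemma 2. If $m=0$, it is accepted by definition. By Lemma 1, the distance from $x^+$ to the last minimizer of the block is at most
$$r-\frac{4^mr}{10\kappa}\le r-512\cdot2^m\sigma.$$
This covers the movement during the next block and completes the induction. All queries lie in $B(\bar x,2r)$, so the tracking error is at most $3r$.

**Lower bound.** Let $\ell=\max\{1,\lfloor k/50\rfloor\}$. Then $k/100\le\ell\le\sqrt\kappa/50$ and $\ell\le\max\{1,k\}$. Take $N=\lfloor\kappa/(120\ell)\rfloor$, $T=N+1$ and $\rho=\|u\|$. Every point of $C_n$ lies coordinatewise between $0$ and $u$, so $C_n\subseteq B(0,\rho)$.

Let $\mathcal H$ be the Huber function with $\mathcal H(0)=0$ and $\mathcal H'(\xi)=\min\{\xi,4\rho\}$. With $s_t=(t-1)/N$, define for $t\le T$
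$$6\phi_t(x)=Q(x)+\ell^{-2}\mathcal H\big(\operatorname{dist}(x,s_tC_{n_t})\big)+\tfrac12\operatorname{dist}(x,B(0,\rho))^2,$$
and keep the loss fixed afterwards. All three terms are convex, nonnegative, and zero at $s_tu$. The gradient of the middle term is
$$\ell^{-2}\,\Pi_{B(0,4\rho)}\big(x-\Pi_{s_tC_{n_t}}x\big), \tag{11}$$
and the gradient of the last term is a multiple of $x$. Hence $\phi_t$ is $1$-smooth, and by Lemma 3(b) it satisfies the hypothesis of Lemma 6.

*Strong convexity.* On $\|x\|<3\rho$, the first two terms sum to $s_t^2\Phi_{n_t}(x/s_t)$, or to $Q(x)+\|x\|^2/(2\ell^2)$ if $s_t=0$. On $\|x\|>2\rho$, the last term has Hessian at least $\frac12\mathrm{Id}$. These open sets cover $\mathbb R^D$, so $\phi_t$ is $\frac1\kappa$-strongly convex. Its minimizer $s_tu$ starts at $0$ and moves at speed $\rho/N$.

*Gradient drift.* Only (11) depends on $t$. By Lemma 4(c), advancing $s_t$ with $n$ fixed changes it by at most $\rho/(N\ell^2)$.

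Now fix $s>0$ and advance $n$. By Lemma 3(c), the vector $x-\Pi_{sC_n}x$ changes by at most $84(\|x\|+\rho)/\sqrt{N\ell}$. If $\|x\|>5\rho$, both values of this vector have norm at least $\|x\|-\rho>4\rho$. The outer projection then multiplies their distance by at most $4\rho/(\|x\|-\rho)$. Whether or not $\|x\|>5\rho$, the change in (11) is thus at most $504\rho/(\ell^2\sqrt{N\ell})$.

Altogether, the gradient drift is $O(\rho/(\ell^2\sqrt\kappa))$, uniformly in $x$.

*Choice of scale.* Rescale so that $\rho=cN\sigma$, for a universal constant $c\in(0,1]$. The speed is then at most $\sigma$, and the gradient drift is $O(c\sqrt\kappa\sigma/\ell^3)=O(c\zeta)$. For small enough $c$, (2) holds. Since $s_T=1$, Lemma 6 gives
$$\|x_T-x_T^\star\|\ge\tfrac34e^{-4}\rho=\Omega(\kappa\sigma/\ell).\qquad\blacksquare$$

## H Proof of Corollary 1

The first upper bound is Theorem 1. For the second, substitute $V_T\le\delta T$ and solve for $T$.

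For the lower bounds, suppose that an algorithm succeeds on the whole class in $T$ rounds. For $\varepsilon\le\frac12$, the inequality $\frac34e^{-\xi}\le\varepsilon$ forces $\xi\ge\Lambda/2$. The constant sequence of Theorem 2 therefore gives $T\ge\sqrt\kappa\Lambda/12$.

Set $\ell=\lfloor\kappa\Lambda/(600T)\rfloor\le\sqrt\kappa/50$. If $\ell=0$, then $T>\kappa\Lambda/600$ and we are done.

Otherwise, $252\ell T/\kappa<\Lambda/2$, so the algorithm fails on the drifting sequence of Theorem 2. That sequence must lie outside the class. For the two classes, this means respectively that
$$V<\frac{160T}{\ell^2\sqrt\kappa}\qquad\text{and}\qquad\delta<\frac{160}{\ell^2\sqrt\kappa}.$$
Since $\ell\ge\kappa\Lambda/(1200T)$, we obtain $T=\Omega(\kappa^{5/6}V^{1/3}\Lambda^{2/3})$ and $T=\Omega(\kappa^{5/4}\sqrt\delta\Lambda)$, respectively. $\blacksquare$

## I Proof of Corollary 2

**Upper bound.** Run CAPE in epochs $i=0,1,\ldots$. Epoch $i$ starts from the current center at level $0$, with radius $R_i=2^{-i}R$ and parameter $\kappa_i=9\cdot4^{-i}/\varepsilon$. It ends when $r\le R_i/2$.

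Consider the rounds before the first query with excess loss at most $\varepsilon R^2$. As long as $\|\bar x-x^\star\|\le r$, each query $y$ of epoch $i$ is within $3R_i$ of $x^\star$. Convexity then gives
$$\langle\nabla f_t(y),y-x^\star\rangle\ge f_t(y)-f_t(x^\star)>\varepsilon R^2\ge\|y-x^\star\|^2/\kappa_i.$$
This is (4), the only consequence of Assumption 2 used in Theorem 1. By induction the radius stays valid, and epoch $i$ contains
$$O\big(\min\{\kappa_i,\ \sqrt{\kappa_i}+\kappa_i^{5/6}V^{1/3}\}\big)$$
of the rounds considered.

The first query of epoch $i$ has excess loss at most $R_i^2/2$. The target is therefore met by the first round of the first epoch with $4^{-i}\le2\varepsilon$, and $\kappa_i>1$ up to and including that epoch. Summing the geometric series proves the upper bound.

**Lower bound.** Take $\kappa=1/(8\varepsilon)\ge2500$. On a $\frac1\kappa$-strongly convex loss, a query with excess loss at most $\varepsilon R^2$ is within $R/2$ of $x^\star$. Theorem 2 bounds the distance of every query, so the argument of Appendix H applies with $\Lambda=\log2$. $\blacksquare$
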